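# Viscosity Approximation and Fixed Points of Means of Nonexpansive Mappings in Arbitrary Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive self-mapping of a bounded closed convex subset $C$ of a Banach space. For a probability sequence $w=(w_j)_{j\ge0}$ with $w_0<1$, put $T_w=\sum_jw_jT^j$ and $\hat w(\theta)=\sum_jw_je^{ij\theta}$. For a contraction $f$ on $C$ and $t\in(0,1)$, let $x_t$ be the fixed point of $tf+(1-t)T_w$. The largest value of $\|x_t-Tx_t\|/\operatorname{diam}C$, over all such spaces, sets and mappings, is found in closed form. It follows that $T_w$ and $T$ have the same fixed points for every such $T$ if and only if $w$ is aperiodic and $\int_{-\pi}^{\pi}|1-\hat w|^{-2}d\theta=\infty$. When the integral is finite, the corresponding mean of Alspach's fixed point free isometry has a fixed point, and $x_t$ converges strongly to it as $t\to0$. In particular, for $0<\beta<1$, the zeros of the binomial series $(I-T)^\beta$ are always fixed points of $T$ exactly when $\beta\ge1/2$. The analogous integral test is proved for strongly continuous nonexpansive semigroups on bounded closed convex sets.

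## 1. Introduction

All Banach spaces below are real, and $\mathbb N=\{0,1,2,\dots\}$. Let $C$ be a nonempty bounded closed convex subset of a Banach space. A mapping $T:C\to C$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ on $C$, and $F(T)$ stands for its fixed point set. We then call $(C,T)$ an *admissible pair*. Nothing is assumed about the norm, and $F(T)$ may be empty. A *contraction* is a mapping $f:C\to C$ with a Lipschitz constant $\alpha<1$.

A *weight* is a sequence $w=(w_j)_{j\in\mathbb N}$ of nonnegative numbers with $\sum_jw_j=1$ and $w_0<1$. It is *aperiodic* if $\gcd\{j\ge1:w_j>0\}=1$. Put

$$T_wx=\sum_{j=0}^\infty w_jT^jx,\qquad \hat w(\theta)=\sum_{j=0}^\infty w_je^{ij\theta}.\tag{1.1}$$

The mean $T_w$ is a nonexpansive self-mapping of $C$, and $F(T)\subseteq F(T_w)$. For $t\in(0,1)$, the contraction principle gives exactly one $x_t\in C$ with

$$x_t=tf(x_t)+(1-t)T_wx_t.\tag{1.2}$$

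The corresponding explicit scheme is

$$y_{n+1}=\alpha_nf(y_n)+(1-\alpha_n)T_wy_n,\qquad y_0\in C,\quad \alpha_n\in[0,1].\tag{1.3}$$

These are the viscosity methods of Moudafi [1] and Xu [2], applied to a mean. Continuing work of Shimizu and Takahashi [3] and of Matsushita and Kuroiwa [4], Wangkeeree [5] considered the Cesàro case

$$x_n=t_nf(x_n)+(1-t_n)\frac1n\sum_{j=1}^nT^jx_n\tag{1.4}$$

in a Hilbert space, where $T$ may be a nonself-mapping followed by the metric projection. There, $t_n\to0$ suffices for strong convergence to a fixed point.

The method sees $T$ only through its means, so its analysis needs a passage from fixed points of the means back to fixed points of $T$. In [5] this is Lemma 2.4. Outside Hilbert space there are two classical results of this kind, due to Bruck and to Kirk.

**Theorem 1.1** (a case of [6, Lemma 3]). *Let $(C,T)$ be admissible in a strictly convex space, with $F(T)\ne\emptyset$. Then $F(T_w)=F(T)$ for every aperiodic weight $w$.*

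**Theorem 1.2** [7]. *If $w$ has finite support and $w_1>0$, then $F(T_w)=F(T)$ for every admissible pair.*

For one-parameter semigroups, Suzuki [8] treated the mean over two rationally independent times. He also found a semigroup with a nonfixed point whose Cesàro means converge to that point [9]. Burns, Lennard, and Sivek [10] showed that the mean with $w_j=2^{-j-1}$ of Alspach's isometry [11] is again fixed point free.

This paper has two aims. The first is to compute the worst possible residual of (1.2) over all admissible pairs. It equals $R_w(t)\operatorname{diam}C$, where

$$R_w(t)=\frac{\int_{-\pi}^{\pi}(1-\cos\theta)\,|1-(1-t)\hat w(\theta)|^{-2}\,d\theta}{\int_{-\pi}^{\pi}|1-(1-t)\hat w(\theta)|^{-2}\,d\theta}.\tag{1.5}$$

For example, (1.4) gives $\|x_n-Tx_n\|\to0$ for all admissible pairs and all contractions if and only if $nt_n\to0$.

The second aim is to find all weights for which the conclusion of Kirk's theorem holds. They are the aperiodic weights with

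$$\int_{-\pi}^{\pi}\frac{d\theta}{|1-\hat w(\theta)|^2}=\infty.\tag{1.6}$$

Alspach's isometry, which acts on a weakly compact convex set, is a counterexample for every weight that fails (1.6). We also determine all probability measures for which the conclusion of Suzuki's theorem [8] holds on bounded sets. To our knowledge these characterizations are new.

The probabilistic tools are known. The random forest of Lemma 2.3, the formula for its coalescence probabilities, and its transition at tail exponent $1/2$ appear in Hammond and Sheffield [12] and Blath et al. [13]. Related recurrence criteria go back to Kemperman [14]. Random walks were used to obtain universal bounds for the Krasnosel'skiĭ–Mann iteration by Cominetti, Soto, and Vaisman [15], and Bravo and Cominetti [16] proved sharpness with examples in a supremum norm.

## 2. Preliminaries

Fix a weight $w$. For $0\le t<1$, write

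$$g_t(\theta)=|1-(1-t)\hat w(\theta)|^{-2},\qquad Z(t)=\frac1{2\pi}\int_{-\pi}^{\pi}g_t(\theta)\,d\theta.$$

Since $1-(1-t)\hat w=t+(1-t)(1-\hat w)$ and $\operatorname{Re}(1-\hat w)\ge0$, we have

$$\frac14\le g_t\le\frac1{t^2+(1-t)^2|1-\hat w|^2}.\tag{2.1}$$

Thus $Z(t)<\infty$ for $t>0$, and (1.6) says that $Z(0)=\infty$. When $Z(0)<\infty$, formula (1.5) also defines $R_w(0)>0$.

Let $u_n(t)$ be the Taylor coefficients at $0$ of $(1-(1-t)\sum_jw_jz^j)^{-1}$, and put $u_n(t)=0$ for $n<0$. The geometric series shows that $u_n(t)\ge0$, that $u_0(t)\ge1$, and that $u_n(t)\uparrow u_n(0)$ as $t\downarrow0$. It also gives $\sum_nu_n(t)=1/t$ for $t>0$. Moreover,

$$u_n(t)=\delta_{n0}+(1-t)\sum_jw_ju_{n-j}(t),\qquad n\in\mathbb Z.\tag{2.2}$$

**Lemma 2.1.** *Let $0<t<1$, and let $(e_k)_{k\in\mathbb Z}$ be a bounded real sequence with $e_k\le(1-t)\sum_jw_je_{k-j}$ for $k\ge1$. Suppose either that $e$ is even and $e_0\le0$, or that $e_k\le0$ for all $k\le0$. Then $e_k\le0$ for all $k$.*

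*Proof.* If $M=\sup_ke_k>0$, then $M=\sup_{k\ge1}e_k\le(1-t)M$, which is impossible. □

**Lemma 2.2.** *We have $Z(t)=\sum_nu_n(t)^2$ for $0\le t<1$, and $Z(t)\to Z(0)$ as $t\downarrow0$. If $Z(t)<\infty$, then*

$$q_k(t):=\frac1{Z(t)}\sum_{n\ge0}u_n(t)u_{n+k}(t)=\frac1{2\pi Z(t)}\int_{-\pi}^{\pi}\cos(k\theta)\,g_t(\theta)\,d\theta\tag{2.3}$$

*is an even sequence in $[0,1]$ tending to $0$. It satisfies $q_0(t)=1$, $1-q_1(t)=R_w(t)$, and*

$$q_k(t)=(1-t)\sum_jw_jq_{k-j}(t),\qquad k\ge1.\tag{2.4}$$

*If $Z(0)<\infty$, then $q_k(t)\to q_k(0)$ as $t\downarrow0$.*

*Proof.* For $t>0$, the sums equal the integrals by Parseval's identity. As $t\downarrow0$, the sums converge monotonically. If $Z(0)<\infty$, the integrals converge by (2.1) and dominated convergence. If $Z(0)=\infty$, then $Z(t)\to\infty$ by Fatou's lemma. The Cauchy–Schwarz inequality gives $q_k\le1$ and $q_k\to0$. Finally, (2.4) follows by applying (2.2) to $u_{n+k}$, since $n+k\ge1$. □

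**Lemma 2.3** (compare [12, 13]). *If $Z(t)<\infty$, then*

$$|q_{k-j}(t)-q_k(t)|\le1-q_j(t),\qquad j,k\in\mathbb Z.\tag{2.5}$$

*Proof.* By Lemma 2.2 we may assume $t>0$. Put $a_j=(1-t)w_j$. Let $Y_n$, $n\in\mathbb Z$, be independent random variables which equal $j\ge1$ with probability $a_j/(1-a_0)$, and equal $\infty$ with the remaining probability. Draw an arrow from $n$ to $n+Y_n$ whenever $Y_n<\infty$.

Write $m\sim n$ if the paths of arrows starting at $m$ and at $n$ share a vertex. Two paths coincide after they meet, so $\sim$ is an equivalence relation. The number $p_k=\mathbb P(n\sim n+k)$ does not depend on $n$. It is even in $k$, and $p_0=1$.

Let $k\ge1$. Then $0\sim k$ if and only if $Y_0=j$ and $j\sim k$ for some $j\ge1$. The event $j\sim k$ depends only on $Y_1,Y_2,\dots$. Hence $(1-a_0)p_k=\sum_{j\ge1}a_jp_{k-j}$, so $p$ satisfies (2.4). Lemma 2.1, applied to $\pm(p-q)$, gives $p=q$. Now (2.5) is the inequality $|\mathbb P(k\sim j)-\mathbb P(k\sim0)|\le\mathbb P(j\not\sim0)$. □

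*Definition 2.4* (see [11]). Let $K=\{x\in L^1[0,1):0\le x\le1,\ \int x=1/2\}$, a weakly compact convex set. *Alspach's mapping* is

$$Ax(s)=\begin{cases}\min\{2x(2s),1\},&0\le s<1/2,\\ \max\{2x(2s-1)-1,0\},&1/2\le s<1.\end{cases}$$

The functions $\min\{2a,1\}$ and $\max\{2a-1,0\}$ are nondecreasing in $a$ and have average $a$. Therefore $A$ is an $L^1$-isometry of $K$ into itself.

**Lemma 2.5.** *There are mutually orthogonal projections $P_1,P_2,\dots$ on $L^2[0,1)$, whose sum is the projection onto the functions of mean zero, with the following property. For every $x\in K$ there is a sequence $(h_m(x))_{m\in\mathbb Z}$ in $[0,1]$ such that*

$$\|P_kA^jx\|_2=h_{k-j}(x)\quad(k\ge1,\ j\ge0),\qquad h_{-l}(x)\le2^{-l/2}\quad(l\ge0).\tag{2.6}$$

*Moreover, no power $A^p$ with $p\ge1$ has a fixed point in $K$.*

*Proof.* Put $Ux(s)=x(2s\bmod1)$. Let $Vx$ equal $Ux$ on $[0,1/2)$ and $-Ux$ on $[1/2,1)$. Then $U$ and $V$ are linear isometries of $L^2$, and $L^2=UL^2\oplus VL^2$ orthogonally. The space $U^kL^2$ consists of the functions of period $2^{-k}$, so $\bigcap_kU^kL^2$ consists of the constants. Hence the spaces $U^{k-1}VL^2$, $k\ge1$, form an orthogonal decomposition of the functions of mean zero. Let $P_k$ be the corresponding projections.

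With $\sigma(x)=\min\{x,1-x\}$, we have $Ax=Ux+V\sigma(x)$. Consequently

$$\|P_{k+1}Ax\|_2=\|P_kx\|_2,\qquad\|P_1Ax\|_2=\|\sigma(x)\|_2.$$

So $\|P_kA^jx\|_2$ depends only on $k-j$, and $h_{-l}(x)=\|\sigma(A^lx)\|_2$.

At least one of $\min\{2a,1\}$ and $\max\{2a-1,0\}$ belongs to $\{0,1\}$, and both do when $a\in\{0,1\}$. Thus the set $\{0<A^lx<1\}$ has measure at most $2^{-l}$, which proves (2.6).

If $A^px=x$, it follows that $x$ takes only the values $0$ and $1$. Then $x=U^px$, so $x$ is constant. This contradicts $\int x=1/2$. □

The next lemma is a classical observation of Wiener. We write $\hat\nu(\theta)=\int e^{i\theta r}d\nu(r)$, and similarly for functions.

**Lemma 2.6.** *If $\nu$ is a finite positive measure on $\mathbb R$, then $\int_{b-1/2}^{b+1/2}|\hat\nu|^2\le2\int_{-1}^1|\hat\nu|^2$ for every $b\in\mathbb R$.*

*Proof.* The function $\Delta(\theta)=\max\{1-|\theta|,0\}$ has $\hat\Delta\ge0$. Hence

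$$\int\Delta(\theta-b)|\hat\nu(\theta)|^2d\theta=\iint e^{ib(r-s)}\hat\Delta(r-s)\,d\nu(r)\,d\nu(s)\le\int\Delta(\theta)|\hat\nu(\theta)|^2d\theta.$$

It remains to note that $\Delta\ge1/2$ on $[-1/2,1/2]$. □

We close this section with two published facts.

**Lemma 2.7** (see [2]). *Let $s_n,\delta_n\ge0$ and $\gamma_n\in[0,1]$ satisfy $s_{n+1}\le(1-\gamma_n)s_n+\delta_n$. If $\sum\gamma_n=\infty$ and $\sum\delta_n<\infty$, then $s_n\to0$.*

**Lemma 2.8** (see [17]). *If $w$ is aperiodic and $\sum_jjw_j=\infty$, then $u_n(0)\to0$.*

## 3. Main results

**Theorem 3.1.** *Let $w$ be a weight, let $0<t<1$, and let $(C,T)$ be admissible with $D=\operatorname{diam}C$.*

(a) *For every contraction $f$, the solution of (1.2) satisfies $\|x_t-T^kx_t\|\le(1-q_k(t))D$ for all $k\in\mathbb N$. In particular, $\|x_t-Tx_t\|\le R_w(t)D$.*

(b) *Every $x\in C$ satisfies*

$$\|x-Tx\|\le\Big(D+\frac{\|x-T_wx\|}{t}\Big)R_w(t).\tag{3.1}$$

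(c) *The bounds in (a) are attained with $f\equiv0$. More precisely, the set $Q=\{\xi\in c_0:0\le\xi_k\le1\text{ for all }k\ge1\}$, of diameter one, admits an isometry $T:Q\to Q$ and a point $x$ such that*

$$x=(1-t)T_wx,\qquad\|x-T^kx\|=1-q_k(t)\quad(k\in\mathbb N).\tag{3.2}$$

*Such $T$ and $x$ also exist for $t=0$ if $Z(0)<\infty$.*

*Proof.* Write $q_k=q_k(t)$. For $x\in C$ and $k\in\mathbb Z$, put $d_k=\|x-T^{|k|}x\|$. Nonexpansiveness gives $\|T^kx-T^jx\|\le d_{k-j}$ for $j,k\in\mathbb N$.

Suppose that, for some constant $B$,

$$d_k\le tB+(1-t)\sum_jw_jd_{k-j},\qquad k\ge1.\tag{3.3}$$

By (2.4), the sequence $B(1-q_k)$ satisfies (3.3) with equality. Lemma 2.1, applied to $d_k-B(1-q_k)$, then gives $d_k\le B(1-q_k)$.

For $x=x_t$ and $k\ge1$, we have

$$d_k\le t\|T^kx-f(x)\|+(1-t)\sum_jw_j\|T^kx-T^jx\|.$$

So (3.3) holds with $B=D$, which proves (a).

For arbitrary $x$, put $\eta=\|x-T_wx\|$. Then, for $k\ge1$,

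$$d_k\le\eta+\sum_jw_jd_{k-j}\le\eta+tD+(1-t)\sum_jw_jd_{k-j}.$$

So (3.3) holds with $B=D+\eta/t$, which proves (b).

For (c), we modify the classical shift example on $c_0$. Let $x=(q_1,q_2,\dots)\in Q$, and define

$$T\xi=(1-\|\xi-x\|,\ \xi_1,\ \xi_2,\ \dots).\tag{3.4}$$

The first coordinate is a 1-Lipschitz function of $\xi$ with values in $[0,1]$. Hence $T$ is an isometry of $Q$ into itself.

Put $x^{(j)}=(q_{k-j})_{k\ge1}$ for $j\in\mathbb N$. By (2.5), $\|x^{(j)}-x\|\le1-q_j$. Equality is trivial for $j=0$, and for $j\ge1$ it is attained at the coordinate $k=j$. Therefore

$$Tx^{(j)}=(q_j,q_{1-j},q_{2-j},\dots)=x^{(j+1)}.$$

Thus $T^jx=x^{(j)}$ for every $j$, and (2.4) says exactly that $x=(1-t)T_wx$. Only $Z(t)<\infty$ was used, so the case $t=0$ is included. □

**Corollary 3.2.** *Let $w^{(n)}$ be weights, let $t_n\in(0,1)$, and let $x_n$ solve (1.2) with $w=w^{(n)}$ and $t=t_n$. Then $\|x_n-Tx_n\|\to0$ for all admissible pairs and all contractions if and only if $R_{w^{(n)}}(t_n)\to0$. For the scheme (1.4), the sharp bound is*

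$$\|x_n-Tx_n\|\le\frac{nt_n}{1+(n-1)t_n}\operatorname{diam}C,\tag{3.5}$$

*and the condition is $nt_n\to0$.*

*Proof.* Sufficiency is Theorem 3.1(a). For necessity, let $T^{[n]}$ be the isometry (3.4) for $w^{(n)}$ and $t_n$. Let $T$ act as $T^{[n]}$ on the $n$th factor of $\prod_nQ\subset\ell^\infty(c_0)$, and take $f\equiv0$. By uniqueness in (1.2), the $n$th component of $x_n$ is the point in (3.2). So $\|x_n-Tx_n\|\ge R_{w^{(n)}}(t_n)$ for every $n$.

Now let $w_1=\dots=w_n=1/n$. The equations (2.4) with $1\le k\le n$ say that $(q_1,\dots,q_n)$ is the fixed point of a contraction of $\mathbb R^n$ in the maximum norm. They have the constant solution $q_k=(1-t)/(1+(n-1)t)$. This gives (3.5). The fraction in (3.5) lies between $nt_n/(1+nt_n)$ and $nt_n$, which gives the last assertion. □

To measure how well a mean detects fixed points, define, for $\eta\ge0$,

$$\omega_w(\eta)=\sup\{\|x-Tx\|:(C,T)\text{ admissible},\ \operatorname{diam}C\le1,\ x\in C,\ \|x-T_wx\|\le\eta\}.$$

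The point in (3.2) satisfies $\|x-T_wx\|=t\|T_wx\|\le t$. Parts (b) and (c) of Theorem 3.1, with $t=\eta$, therefore give

$$R_w(\eta)\le\omega_w(\eta)\le2R_w(\eta),\qquad0<\eta<1.\tag{3.6}$$

**Theorem 3.3.** *Let $w$ be a weight. Let $\{\alpha_n\}\subseteq[0,1]$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. The following are equivalent.*

(i) *The weight $w$ is aperiodic and satisfies (1.6).*

(ii) *$\omega_w(\eta)\to0$ as $\eta\to0$.*

(iii) *For every admissible pair, every contraction and every $y_0$, the sequence (1.3) satisfies $\|y_n-Ty_n\|\to0$.*

(iv) *$F(T_w)=F(T)$ for every admissible pair.*

*If (1.6) fails, then $\omega_w(0)=R_w(0)>0$, and this supremum is attained.*

*Proof.* We begin with the last assertion. Suppose that $Z(0)<\infty$ and $x=T_wx$. Letting $t\downarrow0$ in (3.1) gives $\|x-Tx\|\le R_w(0)D$, by Lemma 2.2. Theorem 3.1(c) with $t=0$ gives equality.

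(i)⇒(ii). Fix $\delta\in(0,\pi)$. By aperiodicity, $\hat w(\theta)\ne1$ for $0<|\theta|\le\pi$. So $|1-\hat w|\ge c_\delta>0$ for $\delta\le|\theta|\le\pi$. By (2.1),

$$R_w(t)\le1-\cos\delta+\frac{2}{(1-t)^2c_\delta^2\,Z(t)}.$$

Since $Z(t)\to\infty$ and $\delta$ is arbitrary, $R_w(t)\to0$. Now apply (3.6).

(ii)⇒(iii). From (1.3),

$$\|y_{n+1}-y_n\|\le(1-(1-\alpha)\alpha_n)\|y_n-y_{n-1}\|+D|\alpha_n-\alpha_{n-1}|.$$

Lemma 2.7 gives $\|y_{n+1}-y_n\|\to0$. Also $\|y_{n+1}-T_wy_n\|\le\alpha_nD$. Hence $\|y_n-T_wy_n\|\to0$, and (ii) applies after rescaling the norm.

(iii)⇒(iv). Given $x\in F(T_w)$, take $y_0=x$ and $f\equiv x$. Then $y_n=x$ for all $n$, so $Tx=x$.

(iv)⇒(i). Condition (1.6) holds by the first paragraph. Suppose the support of $w$ lies in $p\mathbb N$ with $p\ge2$. Then the rotation of a Euclidean disc through $2\pi/p$ has $T_w=I$, contrary to (iv). □

The isometry (3.4) depends on $w$, and its domain is not weakly compact. The next theorem removes both features.

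**Theorem 3.4.** *Let $A:K\to K$ be Alspach's fixed point free isometry, and let $w$ be a weight. Then $A_w$ has a fixed point if and only if (1.6) fails. In that case the fixed point $z$ is unique. Furthermore, for every contraction $f$ on $K$, the solution of $x_t=tf(x_t)+(1-t)A_wx_t$ converges to $z$ in $L^1$ as $t\to0$.*

*Proof.* Suppose that (1.6) holds, and let $p=\gcd\{j\ge1:w_j>0\}$. The weight $(w_{pj})_j$ is aperiodic, and it satisfies (1.6) by a change of variable. Theorem 3.3 and Lemma 2.5 give $F(A_w)=F(A^p)=\emptyset$.

Suppose from now on that $Z(0)<\infty$. The support of $w$ is then infinite, since otherwise $|1-\hat w(\theta)|=O(|\theta|)$. For $v\in K$, let $x_{t,v}$ be the solution of $x=tv+(1-t)A_wx$.

We first bound the sequence $h_k=h_k(x_{t,v})$. Applying $P_k$ and using (2.6), we get

$$h_k\le t\|P_kv\|_2+(1-t)\sum_jw_jh_{k-j},\qquad k\ge1.\tag{3.7}$$

For $k\in\mathbb Z$, define

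$$\epsilon_k(t,v)=t\sum_{n\ge1}u_{k-n}(t)\|P_nv\|_2,\qquad H_k=\sum_{l\ge0}2^{-l/2}u_{k+l}(t)+\epsilon_k(t,v).$$

The sequence $H$ is bounded, and by (2.2) it satisfies (3.7) with equality. For $k\le0$, the term $l=-k$ gives $H_k\ge2^{k/2}\ge h_k$. Lemma 2.1 yields $h\le H$. Hence

$$h_k\le b_k+\epsilon_k(t,v),\qquad\text{where }b_k=\sum_{l\ge0}2^{-l/2}u_{k+l}(0).\tag{3.8}$$

The sequence $b$ does not depend on $t$ or $v$. It belongs to $\ell^2(\mathbb Z)$, because $\sum_nu_n(0)^2=Z(0)<\infty$. By Parseval's identity,

$$\|\epsilon(t,v)\|_{\ell^2}^2=\frac1{2\pi}\int_{-\pi}^{\pi}t^2g_t(\theta)\Big|\sum_{n\ge1}\|P_nv\|_2\,e^{in\theta}\Big|^2d\theta.$$

This tends to $0$ with $t$, since $t^2g_t\le1$ and $t^2g_t\to0$ almost everywhere.

Next we show that $x_{t,v}$ converges. Let $\delta>0$. The translates $b_{\cdot-j}$ tend weakly to $0$ in $\ell^2(\mathbb Z)$ as $j\to\infty$. By Mazur's theorem, there is a probability sequence $\lambda$, carried by a finite subset of the support of $w$, with $\|\sum_j\lambda_jb_{\cdot-j}\|_{\ell^2}\le\delta$. Lemma 2.5 and (3.8) give

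$$\|A_\lambda x_{t,v}-\tfrac12\|_1\le\|A_\lambda x_{t,v}-\tfrac12\|_2\le\Big\|\sum_j\lambda_jh_{\cdot-j}\Big\|_{\ell^2}\le\delta+\|\epsilon(t,v)\|_{\ell^2}.\tag{3.9}$$

Choose $\kappa\in(0,1)$ with $\kappa\lambda_j\le w_j$ for all $j$. Let $x=x_{t,v}$ and $y=x_{s,v'}$, where $v'\in K$. Then $\|x-A_wx\|_1\le t$ and $\|y-A_wy\|_1\le s$. Splitting $w$ as $\kappa\lambda+(w-\kappa\lambda)$, we obtain

$$\|x-y\|_1\le t+s+\kappa\|A_\lambda x-A_\lambda y\|_1+(1-\kappa)\|x-y\|_1.\tag{3.10}$$

Together with (3.9), this gives

$$\|x_{t,v}-x_{s,v'}\|_1\le\frac{t+s}{\kappa}+2\delta+\|\epsilon(t,v)\|_{\ell^2}+\|\epsilon(s,v')\|_{\ell^2}.$$

Let $s,t\to0$, and then let $\delta\to0$. It follows that $x_{t,v}$ converges to a point $z\in K$ which does not depend on $v$. Clearly $A_wz=z$. If $v\in F(A_w)$, then $x_{t,v}=v$ for all $t$, so $v=z$.

Finally, let $f$ be a contraction and put $x_t'=x_{t,f(z)}$. Subtracting the two equations gives

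$$\|x_t-x_t'\|_1\le\|f(x_t)-f(z)\|_1\le\alpha\|x_t-x_t'\|_1+\alpha\|x_t'-z\|_1.$$

Since $x_t'\to z$, also $x_t\to z$. □

For $0<\beta<1$, the numbers $w_0=0$ and $w_j=(-1)^{j+1}\binom\beta j>0$, $j\ge1$, form an aperiodic weight. For this weight we write

$$(I-T)^\beta x:=x-T_wx=\sum_{j\ge0}(-1)^j\binom\beta jT^jx.$$

**Corollary 3.5.** *Let $0<\beta<1$. The implication $(I-T)^\beta x=0\Rightarrow Tx=x$ holds for all admissible pairs if and only if $\beta\ge1/2$. For $\beta<1/2$, every zero of $(I-T)^\beta$ satisfies the sharp inequality*

$$\|x-Tx\|\le\frac{1-2\beta}{1-\beta}\operatorname{diam}C.$$

*As $\eta\to0$, the modulus $\omega_w(\eta)$ has exact order $\eta^{2-1/\beta}$ if $\beta>1/2$, and exact order $1/\log(1/\eta)$ if $\beta=1/2$.*

*Proof.* Here $1-\hat w(\theta)=(1-e^{i\theta})^\beta$, so (1.6) holds exactly when $\beta\ge1/2$. For $\beta<1/2$, use $1-\cos\theta=\frac12|1-e^{i\theta}|^2$ and the beta integral

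$$\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{i\theta}|^{2s}d\theta=\frac{\Gamma(1+2s)}{\Gamma(1+s)^2},\qquad s>-\tfrac12.$$

Taking $s=1-\beta$ and $s=-\beta$ gives $R_w(0)=(1-2\beta)/(1-\beta)$. Theorem 3.3 now gives the first two assertions.

For $t\le1/2$, (2.1) and the triangle inequality show that $g_t(\theta)$ is comparable to $(t+|\theta|^\beta)^{-2}$. So the numerator of (1.5) stays between two positive constants. The denominator has order $t^{1/\beta-2}$ if $\beta>1/2$, and order $\log(1/t)$ if $\beta=1/2$. Apply (3.6). □

**Corollary 3.6.** *Let $w$ be an aperiodic weight and $m=\sum_jjw_j$. An inequality $\|x-Tx\|\le L\|x-T_wx\|$ holds, with one finite constant $L$ for all admissible pairs and all $x$, if and only if $m<\infty$. The least constant is then*

$$L=\frac m\pi\int_{-\pi}^{\pi}\frac{1-\cos\theta}{|1-\hat w(\theta)|^2}\,d\theta.$$

*Proof.* By Theorem 3.1(c), any valid constant is at least $R_w(t)/t$ for every $t$. By (3.1), if $R_w(t)/t$ has a finite limit as $t\to0$, then this limit is a valid constant. Write $R_w(t)/t=N(t)/(tZ(t))$, where $N(t)=\frac1{2\pi}\int_{-\pi}^\pi(1-\cos\theta)g_t\,d\theta\ge\frac14$.

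If $m<\infty$, then $(1-\hat w(\theta))/\theta\to-im$ as $\theta\to0$. With aperiodicity, this gives $|1-\hat w(\theta)|\ge c|\theta|$ on $[-\pi,\pi]$ for some $c>0$. By (2.1) and dominated convergence, $N(t)\to N(0)<\infty$ and

$$tZ(t)=\frac1{2\pi}\int_{-\pi/t}^{\pi/t}t^2g_t(ts)\,ds\longrightarrow\frac1{2\pi}\int_{\mathbb R}\frac{ds}{1+m^2s^2}=\frac1{2m}.$$

So the least constant is $2mN(0)$.

If $m=\infty$, use $u_n(t)\le u_n(0)$ and $\sum_ntu_n(t)=1$. For every $n_0$,

$$tZ(t)\le t\sum_{n<n_0}u_n(0)^2+\sup_{n\ge n_0}u_n(0).$$

By Lemma 2.8, $tZ(t)\to0$. Hence $R_w(t)/t\to\infty$. □

We turn to continuous time. A *nonexpansive semigroup* on $C$ is a family $\{S(r)\}_{r\ge0}$ of nonexpansive self-mappings with $S(0)=I$ and $S(r+s)=S(r)S(s)$, such that every orbit $r\mapsto S(r)x$ is norm continuous. For a Borel probability measure $\mu$ on $[0,\infty)$, put $S_\mu x=\int S(r)x\,d\mu(r)$. The measure is *nonarithmetic* if it is not carried by $c\mathbb N$ for any $c>0$.

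**Theorem 3.7.** *For a Borel probability measure $\mu$ on $[0,\infty)$, the following are equivalent.*

(i) *The measure $\mu$ is nonarithmetic and $\int_{-1}^1|1-\hat\mu(\theta)|^{-2}d\theta=\infty$.*

(ii) *$F(S_\mu)=\bigcap_{r\ge0}F(S(r))$ for every nonexpansive semigroup on a bounded closed convex subset of a Banach space.*

*Proof.* For $0<t<1$, put

$$\nu_t=\sum_{n\ge0}(1-t)^n\mu^{*n},\qquad J(t)=\int_{-1}^1|\hat\nu_t|^2d\theta.$$

Then $\hat\nu_t=(1-(1-t)\hat\mu)^{-1}$. As in (2.1), $|\hat\nu_t|\le(1-t)^{-1}|1-\hat\mu|^{-1}$.

For $0<\delta\le1$, let $\phi=\mathbf 1_{[0,\delta]}$ and $\psi_t=\phi*\nu_t$. The function $\psi_t$ is nonnegative, bounded and integrable. It vanishes on $(-\infty,0)$, and

$$\psi_t=\phi+(1-t)\psi_t*\mu.\tag{3.11}$$

We have $\delta^2/2\le|\hat\phi|^2\le1$ on $[-1,1]$, and $|\hat\phi(\theta)|^2\le4/\theta^2$ for $\theta\ne0$. Summing Lemma 2.6 over unit intervals gives, for integers $M\ge1$,

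$$\int_{|\theta|\ge M}|\hat\psi_t|^2d\theta\le16J(t)\sum_{n\ge M}n^{-2}\le\frac{32J(t)}M.\tag{3.12}$$

(i)⇒(ii). For $s\in\mathbb R$, define

$$\rho_t(s)=\frac{\int\psi_t(y)\psi_t(y+s)\,dy}{\int\psi_t(y)^2\,dy}=\frac{\int\cos(s\theta)|\hat\psi_t(\theta)|^2\,d\theta}{\int|\hat\psi_t(\theta)|^2\,d\theta}.$$

This function is even and at most $1$. By (3.11), $\rho_t(s)=(1-t)(\rho_t*\mu)(s)$ for $s>\delta$.

We first show that $\rho_t(s)\to1$ as $t\to0$. The total mass of $|\hat\psi_t|^2$ is at least $\delta^2J(t)/2$, and $J(t)\to\infty$ by Fatou's lemma. Since $\mu$ is nonarithmetic, $\hat\mu(\theta)\ne1$ for $\theta\ne0$. So the mass on each set $\{\eta\le|\theta|\le M\}$ with $\eta>0$ stays bounded. By (3.12), the proportion of mass on $\{|\theta|\ge M\}$ is at most $64/(M\delta^2)$. The normalized masses therefore concentrate at $0$, as required.

Let $x=S_\mu x$ and $D=\operatorname{diam}C$. Put $d(s)=\|x-S(|s|)x\|$ and $d^*=\max_{0\le s\le\delta}d(s)$. For $s>0$,

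$$d(s)\le(d*\mu)(s)\le tD+(1-t)(d*\mu)(s).$$

The bounded even function $e=d-D(1-\rho_t)-d^*$ is thus nonpositive on $[-\delta,\delta]$, and $e(s)\le(1-t)\sup e$ for $s>\delta$. Hence $e\le0$. Letting $t\to0$ gives $d(s)\le d^*$ for every $s$. Letting $\delta\to0$ gives $d\equiv0$, so $x$ is a common fixed point. The reverse inclusion is obvious.

(ii)⇒(i). If $\mu$ is carried by $c\mathbb N$, the rotations of a disc through $2\pi r/c$ violate (ii). Suppose instead that the integral in (i) is finite. Then $\mu$ has unbounded support, and $J(t)$ is bounded as $t\to0$. Take $\delta=1$. By (3.12) and Plancherel's theorem, the functions $\psi_t$ increase, as $t\downarrow0$, to some $\psi_0\in L^2(\mathbb R)$.

Let $\mathcal K\subset L^1([0,1)^2)$ be the bounded closed convex set of measurable functions $G:[0,1)\to K$. Extend each $G$ to $[0,\infty)$ by $G(\tau+j)=A^jG(\tau)$, and put $(S(r)G)(\tau)=G(\tau+r)$. Each $S(r)$ is an isometry, because $\tau\mapsto\|G(\tau)-G'(\tau)\|_1$ has period one. The orbits are continuous, by continuity of translation in $L^1$. This semigroup has no common fixed point, since $(S(1)G)(\tau)=AG(\tau)$. It remains to find a fixed point of $S_\mu$.

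Let $G_t\in\mathcal K$ solve $G_t=t/2+(1-t)S_\mu G_t$, and choose a Borel representative. By (2.6), the formula

$$h(k-\tau)=\|P_kG_t(\tau)\|_2\qquad(k=1,2,\dots,\ \tau\ge0)$$

defines a bounded function on $\mathbb R$. It satisfies $h\le2^{-l/2}$ on $(-l-1,-l]$ for each $l\in\mathbb N$. The equation for $G_t$ and Fubini's theorem give $h\le(1-t)h*\mu$ almost everywhere on $(0,\infty)$.

Put $H(y)=\sum_{l\ge0}2^{-l/2}\psi_t(y+l+1)$. By (3.11), $H\ge h$ on $(-\infty,0]$, and $H\ge(1-t)H*\mu$ everywhere. The proof of Lemma 2.1, with the essential supremum, gives $h\le H$ almost everywhere. Hence

$$h\le b:=\sum_{l\ge0}2^{-l/2}\psi_0(\cdot+l+1)\in L^2(\mathbb R),$$

where $b$ does not depend on $t$. For any probability measure $\lambda$ on $[0,\infty)$, Lemma 2.5 now gives

$$\|S_\lambda G_t-\tfrac12\|_1^2\le\int_0^1\sum_{k\ge1}\big((h*\lambda)(k-\tau)\big)^2d\tau\le\|b*\lambda\|_2^2.\tag{3.13}$$

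Let $\mu_n$ be $\mu$ conditioned on $[n,\infty)$. Translates of $b$ tend weakly to $0$ in $L^2(\mathbb R)$, so $b*\mu_n\to0$ weakly. Given $\eta>0$, Mazur's theorem provides a finite convex combination $\lambda$ of the $\mu_n$ with $\|b*\lambda\|_2\le\eta$. There is $\kappa\in(0,1)$ with $\kappa\lambda\le\mu$. Splitting $\mu$ as in (3.10), and using (3.13), we obtain

$$\|G_t-G_s\|_1\le\frac{t+s}\kappa+2\eta.$$

Thus $G_t$ converges as $t\to0$, and its limit is a fixed point of $S_\mu$. This contradicts (ii). □

*Remark 3.8.* The necessity statements above concern the class of all Banach spaces. Geometric hypotheses can make (1.6) unnecessary, as Theorem 1.1 shows. We do not know whether reflexivity alone forces $F(T_w)=F(T)$ for every aperiodic weight. The explicit scheme (1.3) has been treated only for a fixed weight.
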